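# Exact asymptotics of the maximum depth of estimated context trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the largest depth of a context tree estimate over all input sequences of length $n$, for a fixed alphabet of size $\alpha$ and unrestricted candidate trees. 1) For penalized maximum likelihood (PML) estimators with a positive nondecreasing penalty $f(n)=o(n)$ per leaf, the maximum depth is $d^*-(\frac23+o(1))\sqrt{d^*\log_\alpha d^*}$. Here $d^*$ is given by an explicit recursion, and $d^*\sim\sqrt{R\ln R}$ with $R=n/((\alpha-1)f(n))$. For BIC the maximum is asymptotic to $\sqrt{2n}/(\alpha-1)$. 2) For MDL estimators based on the KT probability assignment, the maximum depth is $\Theta(\sqrt{n\ln n})$ whenever the description cost per node lies between two positive constants. If this cost is exactly $\xi$ nats, the square of the maximum depth is $\frac{n}{\alpha\xi}(\ln n-3\ln\ln n+\ln\frac{16\alpha\xi}{e}+o(1))$. The bounds of Martín and Seroussi left a factor $2\sqrt{\alpha-1}$ open in the first case, and a factor of order $\sqrt{\ln n}$ in the second.**

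## I. INTRODUCTION

How large an order estimate can be is a question that arises in the study of consistency. The Bayesian Information Criterion (BIC) estimates Markov orders consistently without a prior bound, whereas the Minimum Description Length (MDL) estimator based on the Krichevsky–Trofimov (KT) assignment [1] does not [2]. For context trees, both estimators are consistent over candidates of depth $o(\log n)$ [3], and for BIC this restriction can be removed [4].

The question also has a computational side. A depth bound that holds for every input allows the data structure behind an estimator to be truncated without changing its output [5].

The closest earlier work is that of Martín and Seroussi [6], who showed that the maximum depth is $n^{1/2+o(1)}$ for both estimators. For penalized maximum likelihood (PML) estimators, of which BIC is an instance, their bounds place the square of the maximum depth between $(\frac12-o(1))R\ln R$ and $(2(\alpha-1)+o(1))R\ln R$, where $R=n/((\alpha-1)f(n))$ and $f$ is the penalty. For the KT estimator they place the maximum depth between $\Omega(\sqrt n)$ and $O(\sqrt{n\ln n})$. Their lower bounds come from repetitions of $a^db$. We know of no sharper bounds. (We have not been able to consult the journal treatment [7], whose bounds, to our knowledge, have the same form.)

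In this paper we close both gaps and find lower order terms. The upper bounds start from the standard comparison of an optimal tree with its prunings, as in [3], and from Fano's inequality. We show that in a nearly extremal sequence a deepest context must be almost entirely periodic, which reduces the problem to a scalar recursion. For the lower bounds we develop the runs of [6] in three ways: the runs have many different lengths, each run is preceded by a label that announces its end, and for KT the runs have period of order $\ln^2 n$.

Section II defines the estimators and Section III states the results. Section IV analyzes the recursion. Sections V and VI prove the upper and the lower bounds, respectively.

## II. CONTEXT TREE ESTIMATES

We use the setting of [6], with code lengths in nats. The alphabet $A$ has $\alpha\ge2$ symbols, and we put
$$\beta=(\alpha-1)/2,\qquad \gamma=\beta\sqrt e .$$
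A *context tree* $T$ is a finite nonempty set of strings, closed under taking suffixes, in which every node $u$ has either all the children $\sigma u$, $\sigma\in A$, or none. Its set of leaves is $S_T$, and its depth is the length of a longest node. We write $s\succeq u$, and say that $s$ *descends* from $u$, if $u$ is a suffix of $s$.

Let $x\in A^n$. A position $i\in\{1,\dots,n\}$ *carries* the symbol $x_i$, and *has context* $u$ if $u$ is a suffix of $x_1\cdots x_{i-1}$. Let $I(u)$ be the set of positions with context $u$, and $N(u)=|I(u)|$. Each position *selects* the longest node of $T$ that is one of its contexts, and $I_s$ is the set of positions selecting $s$. Thus, for $u\in T$, the sets $I_s$ with $s\succeq u$ partition $I(u)$. An internal node $s$ is selected by position $i$ only if $x_1\cdots x_{i-1}=s$.

For a set $I$ of positions, $n_\sigma$ of which carry $\sigma$, the maximum likelihood and KT code lengths are
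$$H(I)=\sum_\sigma n_\sigma\ln\frac{|I|}{n_\sigma},\qquad L(I)=-\ln\frac{\prod_\sigma\prod_{0\le j<n_\sigma}(j+\frac12)}{\prod_{0\le j<|I|}(j+\frac\alpha2)} .$$
We abbreviate $H(I(u))$ and $L(I(u))$ to $H(u)$ and $L(u)$.

A *PML estimate* is a tree minimizing
$$\sum_{s\in T}H(I_s)+f(n)|S_T|,\tag{1}$$
where $f$ is positive and nondecreasing and $f(n)/n\to0$. BIC is the case $f(n)=\beta\ln n$. A *KT estimate* is a tree minimizing
$$\sum_{s\in T}L(I_s)+\tau(T),\tag{2}$$
where, for some constants $\xi^-,\xi^+>0$ and all $T\subset T'$,
$$\xi^-(|T'|-|T|)\le\tau(T')-\tau(T)\le\xi^+(|T'|-|T|).$$
Each additional internal node therefore costs $c=(\alpha-1)f(n)$ in (1), and between $c^-=\alpha\xi^-$ and $c^+=\alpha\xi^+$ in (2). Our results hold however ties are broken. Implied constants may depend on $\alpha$, $f(1)$, $\xi^\pm$ and on parameters declared fixed, but never on $x$.

We recall some standard facts. The function $H$ is superadditive over disjoint sets, is nondecreasing in each count (also for real counts), and satisfies $H(I)\le|I|\ln\alpha$. The KT redundancy bound [1] gives
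$$H(I)\le L(I)\le H(I)+\beta\ln n+O(1).\tag{3}$$
Comparing numerators in the definition of $L$, we also have
$$L(I)\ge\rho(|I|),\qquad\text{where }\rho(m)=\sum_{0\le j<m}\ln\frac{j+\alpha/2}{j+1/2},\tag{4}$$
with equality if all positions of $I$ carry the same symbol. The function $\rho$ is increasing and subadditive, and $\rho(m)=\beta\ln m+O(1)$ for $m\geq1$.

## III. MAIN RESULTS

Let
$$\phi(N,m)=m\ln\frac{e(\alpha-1)N}{m},\qquad\phi(N,0)=0,$$
and define an increasing sequence by
$$\Lambda_0=0,\qquad\phi(\Lambda_t,\Lambda_t-\Lambda_{t-1})=t\quad(t\ge1).\tag{5}$$
This determines $\Lambda_t$, since $m\mapsto\phi(\Lambda_{t-1}+m,m)$ increases continuously from $0$ to $\infty$. For PML estimates put
$$R=\frac n{(\alpha-1)f(n)},\qquad d^*=\max\{t:\Lambda_t\le R\},\qquad\omega(t)=\sqrt{t\log_\alpha t}.$$

**Theorem 1.** *For every $x\in A^n$, every PML estimate has depth at most $d^*-(\frac23-o(1))\,\omega(d^*)$.*

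The bound for KT estimates is expressed through
$$\Psi_c(n)=\frac nc\Big(\ln n-3\ln\ln n+\ln\frac{16c}e\Big).$$

**Theorem 2.** *For every $x\in A^n$, the depth $d$ of every KT estimate satisfies $d^2\le\Psi_{c^-}(n)+O(n\ln\ln n/\ln n)$.*

The next two theorems are the corresponding lower bounds. The sequences are described explicitly in Section VI.

**Theorem 3.** *For every large $n$ there is $x\in A^n$ for which every PML estimate has depth at least $d^*-(\frac23+o(1))\,\omega(d^*)$.*

**Theorem 4.** *For every large $n$ there is $x\in A^n$ for which the depth $d$ of every KT estimate satisfies $d^2\ge\Psi_{c^+}(n)-O(n\ln\ln n/\ln n)$.*

Let $D(n)$ and $D_{KT}(n)$ be the maximum depths over $A^n$. Theorems 1 and 3 give
$$D(n)=d^*-\big(\tfrac23+o(1)\big)\sqrt{d^*\log_\alpha d^*}.$$
Lemma 2 below expands $\Lambda_t$ to all orders in $1/\ln t$. Its first terms give $D(n)^2=2R\,(\ln(\gamma D(n))+o(1))$, and hence
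$$D(n)^2=R\,\big(\ln R+\ln\ln R+2\ln\gamma+o(1)\big).$$
For BIC this becomes
$$D(n)=\frac{\sqrt{2n}}{\alpha-1}\Big(1+\frac{1-\ln2+o(1)}{2\ln n}\Big).$$

Theorems 2 and 4 give $D_{KT}(n)=\Theta(\sqrt{n\ln n})$, and they determine three terms of $D_{KT}(n)^2$ when $\xi^-=\xi^+$. For the code with one bit per node, $D_{KT}(n)\sim\sqrt{(n/\alpha)\log_2n}$. In particular, the deepest KT estimates are deeper than the deepest BIC estimates by a factor of order $\sqrt{\ln n}$.

## IV. THE RECURSION

The function $\phi$ is homogeneous of degree one. On $0\le m\le N$ it is nondecreasing in $N$ and strictly increasing in $m$. From $\ln(eu)\le u$ we get
$$\phi(N,m)\le N/y+m\ln((\alpha-1)y)\qquad(y>0),\tag{6}$$
with equality for $y=N/m$.

If at most $m\le|I|$ positions of $I$ carry a symbol other than $\sigma$, Fano's inequality gives
$$H(I)\le\phi(|I|,m).\tag{7}$$
In the other direction, if $\sigma$ has count at least $N>0$ and every other symbol has count at least $m/(\alpha-1)>0$, then
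$$H(I)\ge(N+m)\ln\Big(1+\frac mN\Big)+m\ln\frac{(\alpha-1)N}m\ge\phi(N,m).\tag{8}$$

**Lemma 1.** *Let $Y_t$ and $Z_t$, $t_0\le t\le t_1$, be nonnegative and nondecreasing, and suppose that $\phi(Y_t,Y_t-Y_{t-1})\ge\phi(Z_t,Z_t-Z_{t-1})$ for $t_0<t\le t_1$. Then $Y_t-Z_t\ge\min\{0,Y_{t_0}-Z_{t_0}\}$ throughout.*

*Proof.* If $Y_t<Z_t$, the monotonicity of $\phi$ forces $Y_t-Y_{t-1}\ge Z_t-Z_{t-1}$. Hence $\min\{0,Y_t-Z_t\}$ is nondecreasing. ∎

Write $\mu_t=\Lambda_t-\Lambda_{t-1}$.

**Lemma 2.** *There are rational numbers $\kappa_0=1$, $\kappa_1=0$, $\kappa_2=-\frac14,\dots$ such that, for each fixed $m\ge1$ and with $\theta=1/\ln(\gamma t)$,*
$$\Lambda_t=\frac{t^2\theta}2\Big(\sum_{i<m}\kappa_i\theta^i+O(\theta^m)\Big).$$
*Moreover, $\mu_t\sim t/\ln t$ and $\mu_{t+1}-\mu_t\sim1/\ln t$.*

*Proof.* Let $P(\theta)=\sum\kappa_i\theta^i$ be a polynomial with $\kappa_0=1$, and let $Y(t)=t^2\theta P(\theta)/2$. Then $Y'(t)=t\theta Q(\theta)$, where $Q=P-\frac\theta2(P+\theta P')$. Since $\ln(e(\alpha-1)t/2)=1/\theta+\frac12$,
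$$\frac{\phi(Y(t),Y(t)-Y(t-1))}t=Q\Big(1+\frac\theta2+\theta\ln\frac PQ\Big)+O(1/t).$$
For $i\ge1$, the coefficient of $\theta^i$ on the right is $\kappa_i$ plus a rational polynomial in the earlier coefficients. There is thus a unique choice of $\kappa_1,\kappa_2,\dots$ that makes all these coefficients vanish, and it starts with $0,-\frac14$.

Truncate this choice at degree $m$ and change $\kappa_m$ by $\pm1$. The right side becomes $1\pm\theta^m+O(\theta^{m+1})$. By Lemma 1, the two resulting functions $Y$ bound $\Lambda_t$ from above and below, up to additive constants. This proves the expansion.

By (5), $y=\Lambda_t/\mu_t\ge1$ satisfies $\ln(e(\alpha-1)y)/y=t/\Lambda_t\sim2\ln t/t$. Hence $y\sim t/2$ and $\mu_t\sim t/\ln t$. Finally, subtract (5) at $t$ from (5) at $t+1$. The mean value theorem gives
$$1=O(1/t)\,\mu_{t+1}+(1+o(1))(\mu_{t+1}-\mu_t)\ln t,$$
which is the last claim. ∎

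In the KT case we will use the function
$$z_c(d)=\ln\frac{cd}{\sqrt e\,\ln^2d}.$$
For constant $c$, direct substitution shows that
$$d^2=\frac nc(\ln n+O(\ln\ln n))\quad\Longrightarrow\quad\frac{2n}c\,z_c(d)=\Psi_c(n)+O\Big(\frac{n\ln\ln n}{\ln n}\Big).\tag{9}$$

## V. PROOFS OF THE UPPER BOUNDS

Let $\hat T$ be an estimate of depth $d$. In the KT case, $c$ stands for $c^-$ throughout this section. We prove that, as $d\to\infty$,
$$n/c\ge\Lambda_d+\big(\tfrac23-o(1)\big)\omega(d)\mu_d\qquad\text{(PML)},\tag{10}$$
$$cd^2\le2n\big(z_c(d)+O(\ln\ln d/\ln d)\big)\qquad\text{(KT)}.\tag{11}$$

Since $\Lambda_{d+j}-\Lambda_d\sim j\mu_d$ for $j=o(d)$, inequality (10) gives $d^*\ge d+(\frac23-o(1))\omega(d)$, and Theorem 1 follows. For Theorem 2 we may assume $d>\sqrt n$. Then (11) first gives $d^2\le\frac nc(\ln n+O(\ln\ln n))$. As $z_c$ is eventually increasing, (11) and (9) then give the theorem.

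By Lemma 2, both (10) and (11) hold for large $d$ unless
$$n\le\tfrac34\,cd^2/\ln d,\tag{12}$$
which we assume from now on.

### A. Periodicity of a deepest context

Let $w$ be an internal node of length $d-1$, and let $w_k$ be its suffix of length $k$. At least $d-k$ internal nodes descend from $w_k$, and pruning $\hat T$ at $w_k$ cannot lower the cost. In the PML case this gives $H(w_k)\ge c(d-k)$, and we set $d_0=d$. In the KT case, (3) and (12) give
$$H(w_k)\ge c(d_0-k)+\sum_{s\in\hat T,\ s\succeq w_k}L(I_s)\tag{13}$$
for some $d_0\le d$ with $d_0=d-O(\ln d)$. So in both cases
$$H(w_k)\ge c(d_0-k),\qquad0\le k<d.\tag{14}$$

Let $p$ be the least period of $w_{\lfloor d/2\rfloor}$ and let $v=w_p$. The word $v$ is primitive, that is, it is not a power of a shorter word. Let $v_k$ be the suffix of length $k$ of $\cdots vvv$, and put
$$q=\max\{k<d:w_k=v_k\},\qquad N_k=N(v_k),\qquad\Delta_k=N_k-N_{k+p}.$$

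**Lemma 3.** *For large $d$ the following hold.*

1. *$\Delta_k$ is nonincreasing, and $H(v_k)\le\phi(N_k,\Delta_k)$.*
2. *$\Delta_q\ln\alpha\ge c(d_0-q-1)$, and $d-q=O(d/\ln d)$.*
3. *$p\le\sqrt d$.*
4. *Let $c'>0$, $d/2\le d'\le d$, and $0\le d-q'=O(d/\ln d)$. If $H(v_k)\ge c'(d'-k)$ for all $k\le q'$, then*
$$n\ge\big(1-O(\ln^{-2}d)\big)\frac{c'd'^2}{2\ln(\gamma d/p)}.$$

*Proof.* 1) Let $\sigma$ be the first symbol of $v$. If position $i$ has context $v_{k+p}=v_kv$, then position $i-p$ has context $v_k$ and carries $\sigma$. So at most $\Delta_k$ positions of $I(v_k)$ carry another symbol, and (7) applies. If, in addition, $i$ does not have context $v_{k+p+1}$, then $i-p$ does not have context $v_{k+1}$. Hence $N_{k+p}-N_{k+p+1}\le N_k-N_{k+1}$, which says $\Delta_{k+1}\le\Delta_k$.

2) Occurrences of a string $u$ with least period $p$ are at least $p$ apart, so $N(u)\le n/p$. For $u=w_{\lfloor d/2\rfloor}$, together with (12) and (14), this gives $p=O(d/\ln d)$. A primitive word $v$ occurs in $vv$ only as a prefix and as a suffix [8], so $vv$ also has least period $p$. Therefore
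$$n\ge pN_{2p}.\tag{15}$$
If $q<d-1$, then $w_{q+1}\ne v_{q+1}$, so $N(w_{q+1})\le N_q-N_{q+1}\le\Delta_q$. The first claim follows from (14), and it is trivial if $q=d-1$. By (15) and part 1, $n\ge(q-2p)\Delta_q\ge d\Delta_q/3$. With (12), this gives the second claim.

3) and 4) Under the hypotheses of part 4, put
$$J=\lfloor d'/p\rfloor-2,\qquad j_0=\lceil(d-q')/p\rceil,\qquad Y_j=\frac{N_{(J+2-j)p}}{c'p}.$$
Part 1 and homogeneity give $\phi(Y_j,Y_j-Y_{j-1})\ge j$ for $j_0<j\le J$. By Lemma 1 and (15),
$$n\ge c'p^2(\Lambda_J-\Lambda_{j_0}).\tag{16}$$
Since $p=O(d/\ln d)$, we have $J\to\infty$ and $j_0=O(d/(p\ln d))$. Hence $\Lambda_{j_0}/\Lambda_J=O(\ln J/\ln^2d)=o(1)$.

The choice $(c',d',q')=(c,d_0,q)$ is allowed by (14) and part 2. It gives $n\ge(1-o(1))cd^2/(2\ln(d/p))$, which contradicts (12) unless $p\le\sqrt d$. This proves part 3.

Given part 3, Lemma 2 yields $\Lambda_{j_0}/\Lambda_J=O(\ln^{-2}d)$, and $pJ=d'(1-O(d^{-1/2}))$. Part 4 now follows from (16) and Lemma 2. ∎

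### B. PML estimates: proof of (10)

If $p\ge2$, part 4 of Lemma 3 with $(c',d',q')=(c,d,q)$ gives $n/c\ge\Lambda_d+\Omega(d^2/\ln^2d)$, which is stronger than (10). So let $p=1$ and $v=a$. Note that $N_0=n$.

For $k\le q$ define
$$X_k=\#\{\text{internal nodes }s\succeq a^k\text{ that are not suffixes of }w\}+\frac1c\sum_{s\in\hat T,\ s\succeq a^k}H(I_s),$$
$$E_k=\phi(N_k,\Delta_k)/c-(d-k).$$
The sequence $X_k$ is nonincreasing. Pruning at $a^k$ gives $H(a^k)\ge c(d-k+X_k)$, so $E_k\ge X_k\ge0$. Fix $0<\varepsilon<\frac14$, and put $k_0=\lceil\varepsilon d\rceil$, $k_1=\lfloor(1-\varepsilon)d\rfloor$ and $\omega=\omega(d)$. For large $d$ we have $k_1<q$.

*Step 1: reduction to a bound on $\sum E_k$.* Let $\delta_t=N_{d-t}/c-\Lambda_t$ and $g=d-q$. By Lemma 3,
$$N_{d-2g}\ge(g+1)\Delta_q\ge c(g^2-1)/\ln\alpha.$$
Since $\Lambda_t=o(t^2)$, this gives $\delta_{2g}\ge-O(1)$, and Lemma 1 then gives
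$$\delta_t\ge-O(1),\qquad2g\le t\le d.\tag{17}$$

For $d-k_1\le t\le d$, apply (6) with $y_t=\Lambda_t/\mu_t\sim t/2$, and write $\zeta_t=\ln((\alpha-1)y_t)\sim\ln d$. We get $E_{d-t}\le\delta_t/y_t+\zeta_t(\delta_t-\delta_{t-1})$, that is,
$$\Big(1+\frac1{y_t\zeta_t}\Big)\delta_t\ge\delta_{t-1}+\frac{E_{d-t}}{\zeta_t}.$$
The product of the factors on the left over this range is $1+o(1)$. Iterating and using (17),
$$\frac nc-\Lambda_d=\delta_d\ge\frac{1-o(1)}{\ln d}\sum_{k=0}^{k_1}E_k-O(1).$$
It therefore suffices to show that
$$\sum_{k=0}^{k_1}E_k\ge\Big(\tfrac23\sqrt{1-2\varepsilon}\,\big((1-\varepsilon)^{3/2}-\varepsilon^{3/2}\big)-o(1)\Big)\,d\omega,\tag{18}$$
and to let $\varepsilon\to0$. If $X_{k_0}>\omega/\varepsilon$, the terms with $k\le k_0$ already give (18). We assume $X_{k_0}\le\omega/\varepsilon$.

*Step 2: $\Delta_k$ falls mainly at a few levels.* A position has *level* $k$ if it has context $a^k$ but not $a^{k+1}$, and it is a *break* if it carries a symbol other than $a$. There are $\Delta_k$ positions of level $k$. The *drop* $\Delta_k-\Delta_{k+1}$ equals the number of breaks of level $k$, except that it may be larger by one at the level of position $n$.

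We now consider only levels $k_0\le k<k_1$. A position of level $k$ selects a node $ua^k$ whose *label* $u$ does not end in $a$. Let $h_0=\lfloor(\frac12-\varepsilon)\log_\alpha d\rfloor$, and call the level *deep* if $\hat T$ has a node $ua^k$ with a label longer than $h_0$. A deep level contributes at least $h_0$ internal nodes that are not suffixes of $w$. Hence
$$\sum_{k=0}^{k_1}X_k\ge h_0\sum_{m\text{ deep}}m.\tag{19}$$

At the other levels there are at most $U=2d^{1/2-\varepsilon}$ possible labels. We count the breaks at these levels according to the nodes they select.

- *Internal nodes.* A break selects an internal node $ua^k$ only if $x$ begins with $ua^k$ followed by a symbol other than $a$. This determines $k$ from $u$, so there are at most $U$ such breaks.
- *Leaves in which at most half of the positions are breaks.* Here each break contributes at least $\ln2$ to $H(I_s)$. There are at most $cX_{k_0}/\ln2=O(c\omega)$ such breaks.
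- *Leaves $ua^k$ in which more than half of the positions are breaks.* Here $N(ua^{k+1})<N(ua^k)/2$. For fixed $u$, the count $N(ua^k)$ is nonincreasing in $k$ and at most $n\le cd^2$. So $O(\ln d)$ of these leaves have more than $c$ positions, and the rest have at most $2c$ positions in total.

Consequently, outside the deep levels and $O(U\ln d)$ exceptional levels, the drops sum to $O(c\omega)$.

Mark the deep and the exceptional levels. Then scan the levels in increasing order, and mark a level whenever the total drop since the last mark, including that level, exceeds $cd^{1/4}$. This adds $O(d^{1/4}\ln d)$ marks. Mark also $k_0-1$ and $k_1$, and list the marks as $m_0<m_1<\cdots$. The drops strictly between two consecutive marks sum to at most $cd^{1/4}$. Only $O(U\ln d)$ marks are not deep, so (19) gives
$$\sum_{k=0}^{k_1}X_k\ge h_0\sum_{j\ge1}m_j-o(d\omega).\tag{20}$$

*Step 3: $E_k$ grows between marks.* For $k_0\le k\le k_1$ we have
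$$\Delta_k\le n/k=O(cd/\ln d),\qquad\Omega(cd^2/\ln d)\le N_k\le cd^2,$$
where the lower bound on $N_k$ comes from (17). Also $\Delta_k\ge c$, because $\phi(N_k,\Delta_k)\ge c\varepsilon d$ whereas $\phi(cd^2,c)=O(c\ln d)$. Applying (6) with $y=N_{k+1}/\Delta_{k+1}$, we obtain for $k_0\le k<k_1$
$$\phi(N_k,\Delta_k)-\phi(N_{k+1},\Delta_{k+1})\le O(c/\ln d)+O(\ln d)(\Delta_k-\Delta_{k+1}).$$
Since $E_{m_{j-1}+1}\ge X_{m_{j-1}+1}\ge X_k$ for $m_{j-1}<k\le m_j$, it follows for these $k$ that
$$E_k\ge X_k+(1-o(1))(k-m_{j-1}-1)-O(d^{1/4}\ln d).$$
Sum over $k$, using $E_k\ge X_k$ for $k<k_0$. With $G_j=m_j-m_{j-1}$, (20) gives
$$\sum_{k=0}^{k_1}E_k\ge(1-o(1))\sum_{j\ge1}\Big(h_0m_j+\frac{G_j^2}2\Big)-o(d\omega).$$
Finally,
$$h_0m_j+\frac{G_j^2}2\ge G_j\sqrt{2h_0m_j}\ge\int_{m_{j-1}}^{m_j}\sqrt{2h_0r}\,dr .$$
Summing these integrals proves (18), and with it Theorem 1. ∎

### C. KT estimates: proof of (11)

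Let $q'=\min\{q,\lfloor d-d/\ln d\rfloor\}$. By (14) and Lemma 3,
$$\Delta_{q'}\ln(e\alpha n)\ge\phi(N_{q'},\Delta_{q'})=\Omega(d/\ln d).$$
Hence $\Delta_{q'}=\Omega(d/\ln^2d)$, and $\rho_0=\rho(\Delta_{q'})$ satisfies $\rho_0\ge\beta\ln d-O(\ln\ln d)$.

If $j+p\le q'$, the nodes of $\hat T$ that descend from $v_j$ but not from $v_{j+p}$ are selected by exactly $\Delta_j\ge\Delta_{q'}$ positions. By (4) and the subadditivity of $\rho$, their KT code lengths sum to at least $\rho_0$. These sets of nodes are disjoint for $j=k,k+p,k+2p,\dots$. So (13) gives, for $k\le q'$,
$$H(v_k)\ge c(d_0-k)+\frac{\rho_0}p(q'-p-k)=c'(d'-k).$$
Here $c'=c+\rho_0/p$, and $d'$ is the average of $d_0$ and $q'-p$ with weights $c$ and $\rho_0/p$. From $d'^2\ge d^2-2d(d-d')$ we get
$$c'd'^2\ge\big(1-O(\ln d/d)\big)\,cd^2\,(1+B/p)$$
for some $B=(\beta\ln d-O(\ln\ln d))/c$. Part 4 of Lemma 3 now gives
$$cd^2\le2n\big(F+O(1/\ln d)\big),\qquad F=\frac{\ln(\gamma d/p)}{1+B/p}.$$

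If $F\le z_c(d)$ we are done. Otherwise $\ln F\ge\ln\ln d-O(\ln\ln d/\ln d)$. Since $\ln p+BF/p\ge1+\ln(BF)$ for every $p>0$,
$$F=\ln(\gamma d)-\ln p-\frac{BF}p\le\ln\frac{\gamma d}{eBF}\le z_c(d)+O\Big(\frac{\ln\ln d}{\ln d}\Big),$$
where we used $\gamma/(e\beta)=e^{-1/2}$. This proves (11) and Theorem 2. ∎

## VI. PROOFS OF THE LOWER BOUNDS

### A. The sequences

One construction serves both estimators. Its parameters are integers $p\ge1$, $J$ and $S$, with $J\to\infty$, and a real number $W$ bounded below by a positive constant.

Let $h=\lceil\frac12\log_\alpha J\rceil+1$, and let $K$ be the least integer with $hK(K+3)/2\ge J$. Then $hK\sim\omega(J)$. We require
$$h(K+1)\le S\le J^{2/3}.$$
Define
$$r_i=hi(i+3)/2\quad(0\le i<K),\qquad r_K=J,\qquad t_i=J-r_i+S.$$
The gaps $G_i=r_i-r_{i-1}$ satisfy $G_i\le h(i+1)\le S$, and $G_i=h(i+1)$ for $i<K$. Put
$$M_i=(\alpha-1)\Big\lceil\frac{W\mu_{t_i}}{\alpha-1}\Big\rceil\quad(1\le i\le K),\qquad M_{K+1}=0.$$
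By Lemma 2, $M_i$ is nonincreasing.

Take distinct $a,b\in A$. Let $v=b^{p-1}a$, let $\sigma$ be the first symbol of $v$, and let $v_k$ be the suffix of length $k$ of $\cdots vvv$. Choose distinct *labels* $\ell_0,\dots,\ell_K\in A^h$, all ending in $b$. This is possible because $\alpha^{h-1}\ge\sqrt J\ge K+1$.

For each $1\le i\le K$ and each $\sigma'\ne\sigma$, take $(M_i-M_{i+1})/(\alpha-1)$ copies of the *block*
$$\sigma'\,\ell_i\,v^{r_i}\,\sigma'.$$
Concatenate the $M_1$ blocks in any order, append the *tail* $\ell_0vvv\cdots$, and let $x$ be the prefix of length $n$.

**Lemma 4.** *Fix $\varepsilon>0$. Suppose that $J$ is large and*
$$n\ge pW\big(\Lambda_{J+S}-(\tfrac13-\varepsilon)\,\omega(J)\mu_J\big).\tag{21}$$
*Then:*

1. *$x$ contains all the blocks and at least $J+W\Lambda_{4S}$ complete copies of $v$ in the tail.*
2. *Every position with context $v^{r_1}$ immediately follows $\ell_jv^m$, with $m\ge r_1$, in a block or in the tail, where $\ell_j$ is the label of that block or of the tail.*
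3. *$H(v^{r_i})\ge W(t_i-O(S/\ln S))$ for $1\le i\le K$.*

*Proof.* 1) The blocks contain $\sum_iG_iM_i$ copies of $v$. By Lemma 2,
$$\Lambda_{t_{i-1}}-\Lambda_{t_i}\ge G_i\mu_{t_i}+(1-o(1))\frac{G_i^2}{2\ln J}.$$
Also $\sum_iG_i^2/2\sim h^2K^3/6\sim J\omega(J)/3$. Hence
$$\sum_iG_i\mu_{t_i}\le\Lambda_{J+S}-(\tfrac13-o(1))\,\omega(J)\mu_J.$$
The rounding of the $M_i$ costs at most $\alpha pJ$ symbols. The labels and the symbols $\sigma'$ cost at most $(M_1+1)(h+2)$, and the required copies in the tail cost at most $p(J+W\Lambda_{4S}+1)$. Together these are $O(pWJ^{4/3})=o(pW\omega(J)\mu_J)$, so (21) suffices.

2) Call the periodic part of a block or of the tail its *core*. At most $h+2$ symbols precede the first core or separate two consecutive cores. An occurrence of $v^{r_1}$ has length $2hp>h+2p$, so it shares at least $p$ symbols with some core.

The occurrence cannot extend beyond that core. On the right, the period requires $\sigma$ and the next symbol is $\sigma'$. On the left, it requires $a$ and the preceding symbol is $b$. Since the occurrence ends in $a$, it ends at the end of a copy of $v$.

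3) Write $t=t_i$. In context $v^{r_i}$, each symbol $\sigma'\ne\sigma$ has count at least $W\mu_t/(\alpha-1)$. The symbol $\sigma$ has count at least $\sum_{j>i}G_jM_j+W\Lambda_{4S}$. Since $G_j\le S$,
$$\sum_{j>i}G_j\mu_{t_j}\ge\sum_{j>i}G_j\mu_{t_{j-1}}-S\mu_t\ge\Lambda_t-\Lambda_S-S\mu_t .$$
So the count of $\sigma$ is at least $W\max\{\Lambda_{4S},\Lambda_t-S\mu_t\}$.

If $t\le4S$, then (8) and (5) give $H(v^{r_i})\ge Wt$. If $t>4S$, then $S\mu_t/\Lambda_t\le\frac12+o(1)$, and (8) gives
$$\frac{H(v^{r_i})}W\ge t+\mu_t\ln\Big(1-\frac{S\mu_t}{\Lambda_t}\Big)\ge t-\frac{2S\mu_t^2}{\Lambda_t}=t-O\Big(\frac S{\ln S}\Big).\qquad∎$$

### B. Refining a shallow tree

Suppose that a tree has depth at most $pJ$. Then some $v_k$ with $k\le pJ$ is one of its leaves. Let $i\ge1$ be least with $k\le pr_i$. We refine this leaf by making the following nodes internal:

- the nodes $v_j$ with $k\le j\le pJ$;
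- the nodes $uv^{r_j}$ with $i\le j\le K$ and $u$ a nonempty suffix of $\ell_j$.

The number of new internal nodes is
$$\iota\le p(J-r_i)+pG_i+h(K-i+1)+1.\tag{22}$$

By part 2 of Lemma 4, a position with context $v^{r_i}$ that carries $\sigma'\ne\sigma$ is the last position of a block. It therefore has a context $\sigma'\ell_jv^{r_j}$ with $j\ge i$, and this context is a node of the refined tree. Conversely, every position with this context carries $\sigma'$. Indeed, labels end in $b$ and $v$ ends in $a$, so the context determines the exponent and the label in part 2.

Thus $H(I_s)=0$ for every node $s\succeq v^{r_i}$ of the refined tree. The other nodes $s\succeq v_k$ partition $I(v_k)\setminus I(v^{r_i})$, so superadditivity gives
$$\sum_{s\succeq v_k}H(I_s)\le H(v_k)-H(v^{r_i}).\tag{23}$$
It remains to choose the parameters so that the refinement strictly lowers the cost. Then no minimizer has depth at most $pJ$.

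### C. Proof of Theorem 3

Fix $0<\varepsilon<\frac16$, and take
$$p=1,\quad W=c=(\alpha-1)f(n),\quad J=d^*-\lceil(\tfrac23+3\varepsilon)\omega(d^*)\rceil,\quad S=\lceil(1+\varepsilon)\omega(J)\rceil.$$
Then $J+S-d^*\le(\frac13-2\varepsilon)\omega(d^*)+1$. Together with $n\ge c\Lambda_{d^*}$ and Lemma 2, this gives (21) for large $n$.

By (22), $\iota\le J-r_i+h(K+2)+1$. By (23) and Lemma 4, the refinement changes the cost (1) by at most
$$c\iota-H(v^{r_i})\le c\big(h(K+2)+1-S+O(S/\ln S)\big).$$
This is negative for large $n$, since $hK\sim\omega(J)$. Every PML estimate therefore has depth greater than $J$. Letting $\varepsilon\to0$ proves the theorem. ∎

### D. Proof of Theorem 4

Put $c=c^+$. For a constant $C$ to be chosen, let $d$ be the largest integer with $d^2\le\Psi_c(n)-Cn\ln\ln n/\ln n$. Take
$$p=\lceil\beta\ln^2d/c\rceil,\qquad W=cp+\rho(d),\qquad J=\lfloor d/p\rfloor,\qquad S=\lfloor J^{2/3}\rfloor.$$
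Then
$$\frac Wp=c\Big(1+\frac1{\ln d}+O(\ln^{-2}d)\Big),\qquad\ln(\gamma J)=z_c(d)+1+O(\ln^{-2}d).$$
By Lemma 2,
$$pW\Lambda_{J+S}\le\frac{cd^2}{2z_c(d)-O(\ln\ln d/\ln d)}.$$
By (9), the right side is at most $n$ for large $n$, provided that $C$ is large enough. Hence (21) holds. Also $M_1=O(d/\ln d)$, so $M_1+1\le d$.

We bound the KT code length of the refinement. Consider the leaves $bv^m$ with $r_i<m<J$ and $m\notin\{r_1,\dots,r_K\}$. There are at most $J-r_i$ of them. Each is selected at most once per block and once in the tail, always by positions carrying $\sigma$. By (4), each has code length at most $\rho(d)$.

Every other selected node $s\succeq v_k$ is of one of three kinds:

- it does not descend from $v^{r_i}$;
- it descends from $bv^{r_j}$ for some $j\ge i$;
- it is the leaf $av^J$.

There are $O(phK)$ such nodes, and by (3) each satisfies $L(I_s)\le H(I_s)+O(\ln n)$. The original leaf had code length $L(v_k)\ge H(v_k)$. Therefore, by (22) and (23), the refinement changes the cost (2) by at most
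$$(cp+\rho(d))(J-r_i)+O(phK\ln n)-H(v^{r_i}).$$
By Lemma 4 and the choice of $W$, this is at most
$$O(phK\ln n)-(1-o(1))WS.$$
This is negative for large $n$, since $hK\ln n=J^{1/2+o(1)}$ and $WS\ge cp\lfloor J^{2/3}\rfloor$. Every KT estimate therefore has depth greater than $pJ\ge d-O(\ln^2d)$, which proves the theorem. ∎

## REFERENCES

[1] R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inf. Theory*, vol. 27, no. 2, pp. 199–207, 1981.

[2] I. Csiszár and P. C. Shields, "The consistency of the BIC Markov order estimator," *Ann. Statist.*, vol. 28, no. 6, pp. 1601–1619, 2000.

[3] I. Csiszár and Z. Talata, "Context tree estimation for not necessarily finite memory processes, via BIC and MDL," *IEEE Trans. Inf. Theory*, vol. 52, no. 3, pp. 1007–1016, 2006.

[4] A. Garivier, "Consistency of the unlimited BIC context tree estimator," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, pp. 4630–4635, 2006.

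[5] L. Vitale, Á. Martín, and G. Seroussi, "Space-efficient representation of truncated suffix trees, with applications to Markov order estimation," *Theoret. Comput. Sci.*, 2015.

[6] Á. Martín and G. Seroussi, "Asymptotically tight bounds on the depth of estimated context trees," in *Proc. IEEE Int. Symp. Inf. Theory*, 2016.

[7] Á. Martín, "Asymptotically tight bounds on the depth of estimated context trees," *IEEE Trans. Inf. Theory*, 2019.

[8] M. Lothaire, *Combinatorics on Words*. Reading, MA: Addison-Wesley, 1983.
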